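\documentclass[oneside,english]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\T}{\mathrm{T}}
\DeclareMathOperator{\st}{st}

\begin{document}

\title[Model-Free Curvature Criteria]{Model-Free Curvature Criteria for Boundedness and Convergence of Trajectories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study what the Frenet curvatures say about a trajectory when nothing is known about the system that produced it. For a curve in $\R^n$ with a smooth Frenet frame, we prove three results.
(1) An integral condition on the curvatures implies boundedness. When it fails, a Baire-generic curve with the same curvature functions of time and asymptotically the same speed is unbounded.
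(2) If the curvatures are positive and certain alternating products of them are eventually monotone, the condition becomes an explicit test, which is necessary and sufficient for the given curve. Both (1) and (2) have versions for convergence.
(3) If the speed and the curvatures are positive and lie in a Hardy field, one scalar first-order equation gives the exact rate of escape or of convergence.
The explicit test is also valid for every linear time-invariant system. For linear time-varying systems with trace zero, the method characterizes stability under a generic change of speed.
\end{abstract}

\keywords{stability, curvature, torsion, natural equations, Steiner point, Hardy field}
\subjclass[2020]{53A04, 34C11, 34D20, 34E10}

\maketitle

\section{Introduction}

Since Lyapunov, the stability of a motion has usually been studied through the equations that govern it. A geometric alternative is to look only at the trajectory. The speed and the curvatures determine a curve up to congruence, so they decide whether it is bounded and whether it converges. The problem is to read off the answer without integrating the Frenet equations.

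For linear time-invariant systems $\dot r=Ar$, curvature criteria were obtained in dimensions two and three in \cite{W1}, and from the first curvature in all dimensions in \cite{W2}. Wang, Sun, Cao and Zhang \cite{W3} treated the torsion. They showed, for invertible $A$, that the zero solution is stable if the torsion fails to tend to $0$ on a set of initial values of positive measure, and asymptotically stable if it tends to $+\infty$ on such a set. They proposed other kinds of systems as the next step. Their conditions are not necessary, and they depend on the form of the system: the space curve whose curvature and torsion both equal the arc length escapes to infinity. For nonlinear autonomous systems, McCluskey \cite{McC} used curvature bounds to exclude periodic orbits.

Less is known for a curve with no system attached. A curve of infinite length with constant positive curvatures is bounded in even dimensions and unbounded in odd dimensions \cite{Aminov}; constant curvature ratios are studied in \cite{Monterde}. In the plane, monotone curvature is covered by the Tait--Kneser theorem \cite{GTT}. The closest earlier work we know is that of Zubelevich \cite{Z}, who gave sufficient conditions on the curvatures for unboundedness in $\R^3$ and for boundedness in $\R^4$.

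Here we obtain necessary and sufficient conditions in every dimension. Let $r:[0,+\infty)\to\R^n$, $n\geqslant2$, be a Frenet curve (Definition \ref{def frenet}) with speed $v(t)$ and curvatures $\kappa_1(t),\dots,\kappa_{n-1}(t)$. Write $ds=v\,dt$ and $m=\lfloor n/2\rfloor$. For $a\in\R^m$ put
\[
E(t,a)=|1-\kappa_1a_1|+\sum_{j=1}^{m}|\kappa_{2j}a_j-\kappa_{2j+1}a_{j+1}|,
\]
where $a_{m+1}=0$ and $\kappa_i=0$ for $i\geqslant n$. A \emph{system of radii} is a locally absolutely continuous function $a:[0,+\infty)\to\R^m$ such that
\begin{equation}\label{eq radii}
\int_0^\infty\bigl(\|\dot a(t)\|+v(t)E(t,a(t))\bigr)\,dt<\infty .
\end{equation}
Let $\mathcal C$ be the Fr\'echet space of smooth functions $h(t)$ tending to $0$ (Subsection \ref{sub frenet}). For $h\in\mathcal C$, let $r_h$ be the curve with the same curvature functions $\kappa_i(t)$ and with speed $\e^{h}v$.

Our first theorem puts no restriction on the sign, growth or oscillation of the curvatures.

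\begin{thm}\label{thm 1}
For every Frenet curve $r$, the following are equivalent:

\textup{(a)} there is a system of radii;

\textup{(b)} every Frenet curve with curvatures $\kappa_i(t)$ and speed $O(v(t))$ is bounded;

\textup{(c)} $r_h$ is bounded for all $h$ in a nonmeagre subset of $\mathcal C$.

\noindent
The equivalence remains true if ``bounded'' is replaced by ``convergent'' and the system of radii is required to tend to $0$.
\end{thm}

Thus (a) is the weakest sufficient condition for boundedness that uses only the curvature functions and the asymptotic size of the speed. Corollary \ref{cor space} makes it explicit in terms of curvature and torsion for space curves of infinite total curvature.

When the curvatures do not oscillate, the speed need not be perturbed. If $\kappa_1,\dots,\kappa_{n-1}>0$, put $\sigma_0=1$ and
\begin{equation}\label{eq rho}
\rho_j=\frac{\kappa_2\kappa_4\cdots\kappa_{2j-2}}{\kappa_1\kappa_3\cdots\kappa_{2j-1}},\qquad
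\sigma_j=\frac{\kappa_2\kappa_4\cdots\kappa_{2j}}{\kappa_1\kappa_3\cdots\kappa_{2j-1}}
\qquad(1\leqslant j\leqslant m).
\end{equation}
In particular $\rho_1=1/\kappa_1$, and $\sigma_m=0$ when $n$ is even.

\begin{thm}\label{thm 2}
Suppose that $\kappa_1,\dots,\kappa_{n-1}>0$, and that all $\rho_j$ and all quotients $\sigma_j/\sigma_i$ $(0\leqslant i<j\leqslant m)$ are monotone for large $t$. Then

$(1)$ $r$ is bounded if and only if, for some $k\in\{0,\dots,m\}$, the functions $\rho_1,\dots,\rho_k$ are bounded and $\int\sigma_k\,ds<\infty$;

$(2)$ $r$ converges if and only if, for some $k\in\{0,\dots,m\}$, the functions $\rho_1,\dots,\rho_k$ tend to $0$ and $\int\sigma_k\,ds<\infty$.
\end{thm}

The curvatures also give the exact rate. For $R>0$, the equation
\begin{equation}\label{eq cf}
\frac1q=q+\cfrac{R^2\kappa_1^2}{q+\cfrac{R^2\kappa_2^2}{\ddots+\cfrac{R^2\kappa_{n-1}^2}{q}}}
\end{equation}
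has at most one positive root. Let $q(t,R)$ be this root, or $0$ if there is none.

\begin{thm}\label{thm 3}
Suppose that $v,\kappa_1,\dots,\kappa_{n-1}$ are positive and that their germs lie in one Hardy field; for instance, they may be logarithmico-exponential functions.

$(1)$ Let $R$ be any positive solution of $\dot R=v\,q(t,R)$ on $[0,+\infty)$. Then $r$ is unbounded if and only if $R$ is unbounded, and in that case $\|r(t)\|\sim R(t)$.

$(2)$ The curve converges to a point $p$ if and only if $\dot R=-v\,q(t,R)$ has a positive solution on $[0,+\infty)$ tending to $0$. This solution is unique, and $\|r(t)-p\|\sim R(t)$.

$(3)$ Suppose that $r$ is unbounded (put $p=0$) or converges to $p$. Let $\pm\ii\omega_j(t)$, $\omega_1\geqslant\dots\geqslant\omega_m$, be the nonzero eigenvalues of the Frenet matrix, and let $\theta_j=\int_0^t\omega_jv\,dt$. In suitable orthonormal coordinates, identifying $\R^n$ with $\mathbb C^m$ or $\mathbb C^m\times\R$,
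\[
r(t)-p=R(t)\bigl(\gamma_1\e^{\ii\theta_1(t)},\dots,\gamma_m\e^{\ii\theta_m(t)},\gamma_0\bigr)+o(R(t)).
\]
Here the $\gamma_j$ are constants with $\sum|\gamma_j|^2=1$, and $\gamma_0$ is absent for even $n$.
\end{thm}

The proof of Theorem \ref{thm 1} adapts from rigid motions to volume-preserving linear flows. This gives a converse to the classical stability condition ``bounded variation plus integrable'' \cite{Bellman,Levinson}.

\begin{thm}\label{thm 4}
Let $A(t)$, $t\geqslant0$, be a continuous real matrix function with trace zero. The following are equivalent:

\textup{(a)} there is a locally absolutely continuous symmetric $P(t)\geqslant I$ with
\[
\int_0^\infty\bigl(\|\dot P\|+\|A^\T P+PA\|\bigr)\,dt<\infty;
\]

\textup{(b)} the zero solution of $\dot r=u(t)A(t)r$ is stable for every bounded continuous scalar function $u$;

\textup{(c)} the zero solution of $\dot r=\e^{h(t)}A(t)r$ is stable for all $h$ in a nonmeagre subset of $\mathcal C$.
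\end{thm}

Section \ref{sec pre} collects the known facts that we use. Theorems \ref{thm 1}, \ref{thm 2} and \ref{thm 3} are proved in Sections \ref{sec arb}, \ref{sec mon} and \ref{sec rad}. Section \ref{sec lin} shows that the tests of Theorem \ref{thm 2} hold for all linear time-invariant systems, and proves Theorem \ref{thm 4}. Examples follow in Section \ref{sec ex}, and open questions in Section \ref{sec con}.

\section{Preliminaries}\label{sec pre}

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $e_1,\dots,e_n$ for the standard basis. Unless stated otherwise, limits and the symbols $O$, $o$, $\sim$ refer to $t\to+\infty$. The zero solution of a linear system is stable in the sense of Lyapunov exactly when all solutions are bounded.

\subsection{Frenet Curves}\label{sub frenet}

\begin{defn}\label{def frenet}
A \emph{Frenet curve} is a smooth curve $r:[0,+\infty)\to\R^n$ with speed $v=\|\dot r\|>0$, together with a smooth orthogonal matrix function $F$ such that
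\begin{equation}\label{eq frenet}
\dot r=vFe_1,\qquad \dot F=-vFK .
\end{equation}
Here the \emph{Frenet matrix} $K(t)$ has entries $K_{i,i+1}=\kappa_i=-K_{i+1,i}$, and all its other entries vanish.
\end{defn}

Such a frame exists whenever $\dot r,\dots,r^{(n-1)}$ are everywhere linearly independent. Conversely, any smooth functions $v>0$ and $\kappa_i$ determine a Frenet curve up to isometry. For a fixed point $p$, the vector $y=F^\T(r-p)$ satisfies $\|y\|=\|r-p\|$ and
\begin{equation}\label{eq y}
\dot y=v(Ky+e_1).
\end{equation}
Since $K$ is skew-symmetric, the flow maps of \eqref{eq y} are rigid motions.

\begin{prop}[\cite{Gluck}]\label{prop gluck}
Suppose that $\dot r,\dots,r^{(n)}$ are everywhere independent. Let $V_i$ be the volume spanned by $\dot r,\dots,r^{(i)}$, with $V_0=1$. The Gram--Schmidt frame satisfies \eqref{eq frenet} with $\kappa_i=V_{i-1}V_{i+1}/(V_1V_i^2)$.
\end{prop}

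As observed in the proof of \cite[Theorem 3.1]{W2}, it follows that an invertible linear map changes $v$ and each $\kappa_i$ by factors lying between two positive constants.

The space $\mathcal C$ consists of the smooth functions $h:[0,+\infty)\to\R$ with $h(t)\to0$. It carries the seminorms $\sup|h|$ and $\|h\|_{C^k[0,k]}$, $k\geqslant1$. It is complete, hence nonmeagre in itself. We give $r_h$ the same initial point and frame as $r$. Then $h\mapsto r_h(t)$ is continuous for each $t$.

\subsection{The Steiner Point}

Let $S\subset\R^n$ be nonempty, compact and convex, with support function $\phi_S(\zeta)=\max_{z\in S}\langle z,\zeta\rangle$. With $\mu$ the uniform probability measure on the unit sphere, put
\[
\st(S)=n\int\phi_S(\zeta)\,\zeta\,d\mu(\zeta),\qquad w(S)=\int\phi_S(\zeta)\,d\mu(\zeta).
\]

\begin{prop}[\cite{Schneider,BKLLS}]\label{prop steiner}
We have $\st(S)\in S$. For every rigid motion $g$, $\st(gS)=g\st(S)$ and $w(gS)=w(S)$. If $S\subseteq S'$, then
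\[
\|\st(S')-\st(S)\|\leqslant n\bigl(w(S')-w(S)\bigr).
\]
\end{prop}

The inequality follows from $\phi_{S'}\geqslant\phi_S$. Its use to bound the total movement of a point in nested sets is taken from the work of Bubeck, Klartag, Lee, Li and Sellke \cite{BKLLS} on convex body chasing.

\subsection{Hardy Fields}

A \emph{Hardy field} is a field of germs at $+\infty$ of real differentiable functions that is closed under differentiation. Each element has constant sign for large $t$. Hence each element is eventually monotone, and a bounded element has a derivative that is integrable near $+\infty$. The logarithmico-exponential functions form a Hardy field.

\begin{prop}[Robinson, Singer; see {\cite[Theorems 1 and 2]{Ros}}]\label{prop hardy}
Let $H$ be a Hardy field.

$(1)$ $H$ is contained in a real closed Hardy field.

$(2)$ Let $f,g\in H[X]$, and let $\lambda$ be a $C^1$ function with $g(\lambda)\neq0$ and $\dot\lambda=f(\lambda)/g(\lambda)$ for all large $t$. Then $H(\lambda)$ is a Hardy field.
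\end{prop}

\section{Arbitrary Curvature Functions}\label{sec arb}

This section proves Theorem \ref{thm 1}. A system of radii gives a moving centre whose path has finite length, as the evolute does in the Tait--Kneser theorem. For the converse we must construct such a centre from boundedness alone. We take the Steiner point of the convex hull of the states that can be reached by varying the speed.

\subsection{A Moving Centre}

For a locally absolutely continuous $x(t)\in\R^n$, put $c=r-Fx$. By \eqref{eq frenet},
\begin{equation}\label{eq centre}
\dot c=F\bigl(v(Kx+e_1)-\dot x\bigr),\qquad \|r-c\|=\|x\| .
\end{equation}
If $a_j=-x_{2j}$, the odd-numbered coordinates of $Kx+e_1$ are
\begin{equation}\label{eq odd}
(Kx+e_1)_1=1-\kappa_1a_1,\qquad (Kx+e_1)_{2j+1}=\kappa_{2j}a_j-\kappa_{2j+1}a_{j+1}.
\end{equation}
The even-numbered coordinates of $Kx+e_1$ vanish if the odd-numbered coordinates of $x$ do.

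\begin{lem}\label{lem suff}
If $a$ is a system of radii, there is a point $p$ with $\lim\|r(t)-p\|=\lim\|a(t)\|<\infty$.
\end{lem}

\begin{proof}
Take $x=-\sum_ja_je_{2j}$. Then $\|Kx+e_1\|\leqslant E(t,a)$. By \eqref{eq radii} and \eqref{eq centre}, both $\dot a$ and $\dot c$ are integrable. Put $p=\lim c(t)$.
\end{proof}

\subsection{Reachable Sets}

Fix $T\geqslant0$ and $0<\varepsilon<1$. A \emph{switching function} is a function $u:[T,+\infty)\to\{1-\varepsilon,1+\varepsilon\}$ with finitely many jumps. Let $y_u$ solve
\begin{equation}\label{eq switch}
\dot y_u=uv(Ky_u+e_1),\qquad y_u(T)=0 .
\end{equation}

\begin{lem}\label{lem steiner}
Suppose that $\|y_u(t)\|\leqslant D$ for all switching functions $u$ and all $t\geqslant T$. Then there is a locally Lipschitz $x:[T,+\infty)\to\R^n$ with $x(T)=0$, $\|x\|\leqslant D$ and
\[
\int_T^\infty\bigl(\|\dot x\|+v\|Kx+e_1\|\bigr)\,dt\leqslant\frac{2nD}{\varepsilon}.
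\]
\end{lem}

\begin{proof}
Let $S_t$ be the closed convex hull of all the points $y_u(t)$. Put $x(t)=\st(S_t)$ and $w(t)=w(S_t)$. Then $x(T)=0$, $w(T)=0$, $\|x\|\leqslant D$ and $w\leqslant D$. Since $\|\dot y_u\|\leqslant2v(D\|K\|+1)$, the support function of $S_t$ is locally Lipschitz in $t$, uniformly on the sphere. Hence $x$ and $w$ are locally Lipschitz.

For $t'>t$, let $g_\pm$ be the flow map of \eqref{eq switch} from time $t$ to time $t'$ with $u\equiv1\pm\varepsilon$. It is a rigid motion. Any switching function on $[T,t]$ can be continued by either constant, so $g_\pm S_t\subseteq S_{t'}$. Proposition \ref{prop steiner} gives
\[
\|x(t')-g_\pm x(t)\|\leqslant n\bigl(w(t')-w(t)\bigr).
\]
Divide by $t'-t$ and let $t'\downarrow t$. With $f=v(Kx+e_1)$ and $d_\pm=\dot x-(1\pm\varepsilon)f$, we get $\|d_\pm\|\leqslant n\dot w$ almost everywhere. Now
\begin{equation}\label{eq separate}
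f=\frac{d_--d_+}{2\varepsilon},\qquad
\dot x=\frac{(1+\varepsilon)d_--(1-\varepsilon)d_+}{2\varepsilon}.
\end{equation}
Thus $\|f\|$ and $\|\dot x\|$ are both at most $n\dot w/\varepsilon$. Integration finishes the proof.
\end{proof}

For $T_0,D\geqslant0$, consider the closed set
\[
Z(T_0,D)=\{h\in\mathcal C:\ \|r_h(t)-r_h(t')\|\leqslant D\text{ for all }t,t'\geqslant T_0\}.
\]

\begin{lem}\label{lem baire}
If $Z(T_0,D)$ has an interior point, there is a system of radii with $\|a\|\leqslant D$.
\end{lem}

\begin{proof}
Let $h_0$ be an interior point. Replacing $v$ by $\e^{h_0}v$ does not affect \eqref{eq radii}, so we may assume $h_0=0$. There are $T\geqslant T_0$ and $\delta>0$ such that $Z(T_0,D)$ contains every smooth $h$ with compact support in $(T,+\infty)$ and $|h|\leqslant\delta$. Choose $\varepsilon$ with $|\log(1\pm\varepsilon)|\leqslant\delta$.

Given a switching function $u$ and $t>T$, choose such functions $h_k$ converging to $\log u$ almost everywhere on $[T,t]$. Let $y^{(k)}$ be the coordinate vector of $r_{h_k}-r_{h_k}(T)$ in the frame of $r_{h_k}$. It solves \eqref{eq switch} with $\e^{h_k}$ in place of $u$, and $\|y^{(k)}\|\leqslant D$ on $[T,t]$. Since $\e^{h_k}\to u$ in $L^1[T,t]$, Gronwall's inequality gives $y^{(k)}(t)\to y_u(t)$. Hence $\|y_u(t)\|\leqslant D$.

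Take $x$ from Lemma \ref{lem steiner}, extend it by $0$ on $[0,T]$, and put $a_j=-x_{2j}$. By \eqref{eq odd}, $E(t,a)\leqslant\sqrt n\,\|Kx+e_1\|$, so $a$ is a system of radii.
\end{proof}

\subsection{Proof of Theorem \ref{thm 1}}

A system of radii for the speed $v$ is also one for every speed $O(v)$. So Lemma \ref{lem suff} gives (a)$\Rightarrow$(b) in both versions. Baire's theorem gives (b)$\Rightarrow$(c).

Assume (c) for boundedness. The set of $h$ with $r_h$ bounded is $\bigcup_{D\in\mathbb N}Z(0,D)$. One of these closed sets has an interior point, and Lemma \ref{lem baire} gives (a).

Assume (c) for convergence. For each $k\geqslant1$, the set of $h$ with $r_h$ convergent lies in $\bigcup_{T_0\in\mathbb N}Z(T_0,2^{-k})$. So there is a system of radii $a^{(k)}$ with $\|a^{(k)}\|\leqslant2^{-k}$. Choose times $t_k$, with $t_{k+1}\geqslant t_k+1$, such that the part of the integral \eqref{eq radii} for $a^{(k)}$ over $[t_k,+\infty)$ is at most $2^{-k}$. Let $\chi_k$ be the hat function supported on $[t_k,t_{k+2}]$ with $\chi_k(t_{k+1})=1$, and put $a=\sum_k\chi_ka^{(k)}$. Then $a\to0$.

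On $[t_2,+\infty)$ we have $\sum\chi_k=1$. Since $E(t,\cdot)$ is convex and $\int|\dot\chi_k|\,dt=2$,
\[
\int_{t_2}^\infty\bigl(\|\dot a\|+vE(t,a)\bigr)\,dt\leqslant\sum_k\bigl(2^{-k}+2\cdot2^{-k}\bigr)<\infty .
\]
Hence $a$ is a system of radii. \qed

\subsection{Two Consequences}

The criteria of \cite{W1,W2,W3} use curvature functions of time and ignore the speed. The first corollary says exactly when such data force boundedness without a model.

\begin{cor}\label{cor nospeed}
Let $\kappa_1,\dots,\kappa_{n-1}$ be smooth and positive. All Frenet curves with these curvature functions, whatever their speed, are bounded if and only if $n$ is even and $\rho=(\rho_1,\dots,\rho_m)$ has bounded variation on $[0,+\infty)$.
\end{cor}

\begin{proof}
If $n$ is even, then $E(t,\rho(t))=0$, and Lemma \ref{lem suff} gives sufficiency. Conversely, if all these curves are bounded, Theorem \ref{thm 1} provides a system of radii for every speed.

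For odd $n$, telescoping gives
\[
(1-\kappa_1a_1)+\sum_{j=1}^m\sigma_j^{-1}(\kappa_{2j}a_j-\kappa_{2j+1}a_{j+1})=1 .
\]
The speed $v=\sum_{j=0}^m\sigma_j^{-1}$ therefore has $vE\geqslant1$, a contradiction.

For even $n$, we have $E(t,a)\geqslant b(t)\|a-\rho(t)\|$ with $b$ continuous and positive. Suppose that $\sum\|\rho(t_{k+1})-\rho(t_k)\|=\infty$ for some $t_k\uparrow\infty$. Choose disjoint compact intervals $I_k\ni t_k$ on which $\|\rho-\rho(t_k)\|\leqslant2^{-k}$, and a speed with $\int_{I_k}bv\,dt\geqslant1$. A system of radii for this speed satisfies $\sum_k\min_{I_k}\|a-\rho\|<\infty$. Then $a$ has infinite variation, again a contradiction.
\end{proof}

\begin{cor}\label{cor space}
Let $n=3$, $\kappa=\kappa_1>0$, $\tau=\kappa_2$ and $\int\kappa\,ds=\infty$. Cut $[0,+\infty)$ into consecutive closed intervals $I_k$ with $\int_{I_k}\kappa\,ds=1$, and put $\ell_k=\int_{I_k}ds$. A system of radii exists if and only if
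\[
\sum_k\Bigl(|\ell_{k+1}-\ell_k|+\int_{I_k}|1-\ell_k\kappa|\,ds+\ell_k\min\Bigl\{1,\int_{I_k}|\tau|\,ds\Bigr\}\Bigr)<\infty .
\]
In that case every system of radii tends to $\lim_k\ell_k$.
\end{cor}

\begin{proof}
Here $E=|1-\kappa a|+|\tau a|$. Given a system of radii, the numbers $\delta_k=\int_{I_k}|\dot a|\,dt+\int_{I_k}|1-\kappa a|\,ds$ are summable. For $t_0\in I_k$,
\[
|\ell_k-a(t_0)|=\Bigl|\int_{I_k}(1-\kappa a)\,ds+\int_{I_k}\kappa\,(a-a(t_0))\,ds\Bigr|\leqslant\delta_k .
\]
This proves the last assertion. It also bounds the three terms of the series by $\delta_k+\delta_{k+1}$, by $2\delta_k$, and by $\delta_k+\int_{I_k}|\tau a|\,ds$.

Conversely, suppose that the series converges. Put $a=\ell_k$ on $I_k$ if $\int_{I_k}|\tau|\,ds\leqslant1$, and $a=0$ on $I_k$ otherwise. The $\ell_k$ of the second kind have a finite sum. Hence $a$ has bounded variation and $\int E\,ds<\infty$. Replacing each jump by linear interpolation on a sufficiently short interval gives a system of radii.
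\end{proof}

\section{Monotone Curvature Ratios}\label{sec mon}

We now prove Theorem \ref{thm 2}. The argument is elementary. It extends sufficient conditions of the kind found in \cite{Z} to all dimensions and shows that they leave no case undecided. We use the relations $\sigma_j=\kappa_{2j}\rho_j$ and $\sigma_{j-1}=\kappa_{2j-1}\rho_j$, which follow from \eqref{eq rho}.

\subsection{Proof of Theorem \ref{thm 2}}

Suppose that $k$ is as in (1) or (2), and take $a=(\rho_1,\dots,\rho_k,0,\dots,0)$. Then $E(t,a)=\sigma_k$. The coordinates of $a$ are bounded and eventually monotone, so $a$ is a system of radii. Lemma \ref{lem suff} gives sufficiency in both parts.

For necessity, let $y=F^\T(r-p)$. In part (1) take any $p$, so that $y$ is bounded. In part (2) take $p=\lim r$, so that $y\to0$. Let $l\in\{0,\dots,m\}$ be the largest index such that $\rho_1,\dots,\rho_l$ are bounded in part (1), or tend to $0$ in part (2). If $2l=n$, then $\sigma_l=0$ and we take $k=l$.

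Otherwise $\sigma_0,\dots,\sigma_l>0$. By \eqref{eq y},
\[
\dot y_1=v\Bigl(1+\frac{y_2}{\rho_1}\Bigr),\qquad
\frac{\dot y_{2j+1}}{\sigma_j}=v\Bigl(\frac{y_{2j+2}}{\rho_{j+1}}-\frac{y_{2j}}{\rho_j}\Bigr)\quad(1\leqslant j\leqslant l),
\]
where a term containing $y_{n+1}$ is read as $0$. Adding these equations gives
\begin{equation}\label{eq telescope}
\sum_{j=0}^l\frac{\dot y_{2j+1}}{\sigma_j}=v\Bigl(1+\frac{y_{2l+2}}{\rho_{l+1}}\Bigr).
\end{equation}
The last fraction, if present, tends to $0$. Indeed, by the choice of $l$ and by monotonicity, $\rho_{l+1}$ tends to $+\infty$ in part (1) and is bounded away from $0$ in part (2).

Of any two of $\sigma_0,\dots,\sigma_l$, one is $O$ of the other, since their quotient is eventually monotone. So there is $k\leqslant l$ for which all $z_j=\sigma_k/\sigma_j$, $0\leqslant j\leqslant l$, are bounded. They are eventually monotone, so each $\dot z_j$ is integrable. Multiply \eqref{eq telescope} by $\sigma_k$ and integrate by parts. For large $T$ and all $T'>T$,
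\[
\frac12\int_T^{T'}\sigma_kv\,dt\leqslant\sum_{j=0}^l\Bigl(\bigl[z_jy_{2j+1}\bigr]_T^{T'}-\int_T^{T'}\dot z_jy_{2j+1}\,dt\Bigr).
\]
The right side is bounded in $T'$. Hence $\int\sigma_k\,ds<\infty$. \qed

\subsection{Remark}

Neither direction of Theorem \ref{thm 2} (1) holds for all oscillating curvatures. The plane curve $r(t)=\int_0^t(2+\cos\theta)\e^{\ii\theta}\,d\theta$ is unbounded, although $\rho_1=2+\cos t$ and $\sigma_1=0$. A closed space curve with positive curvature and torsion, traversed periodically, is bounded, although $\int\sigma_0\,ds=\int\sigma_1\,ds=\infty$.

By Corollary \ref{cor space}, the second curve has no system of radii. So condition (c) of Theorem \ref{thm 1} cannot be weakened to the boundedness of $r$ alone.

\section{The Radial Equation}\label{sec rad}

Throughout this section the assumptions of Theorem \ref{thm 3} hold, with Hardy field $H$. They imply the assumptions of Theorem \ref{thm 2}. The idea is to compare the curve, at each time, with a trajectory of a linear system $\dot r=(\lambda I+\Omega)r$, with $\Omega$ skew-symmetric.

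\subsection{Function $q(t,R)$}

Put $N=(\rho_1^2+\dots+\rho_m^2)^{1/2}$ if $n$ is even, and $N=+\infty$ if $n$ is odd.

\begin{lem}\label{lem q}
For $q>0$, equation \eqref{eq cf} is equivalent to $\|(qI-RK)^{-1}e_1\|=1$. It has one positive root if $R<N$, and none otherwise. The function $q(t,R)$ is continuous and is nonincreasing in $R$. Moreover,
\begin{gather}
1-R^2\kappa_1^2\leqslant q(t,R)^2\leqslant1,\label{eq lower}\\
q(t,R)\leqslant2\|Kx+e_1\|\quad\text{whenever }\|x\|\leqslant R/2.\label{eq upper}
\end{gather}
\end{lem}

\begin{proof}
Let $\xi=(qI-RK)^{-1}e_1$. By successive Schur complements, the right side of \eqref{eq cf} equals $1/(e_1^\T\xi)$. By skew-symmetry, $e_1^\T\xi=q\|\xi\|^2$. This proves the equivalence.

Let $\ii\nu_1,\dots,\ii\nu_n$ be the eigenvalues of $K$. Let $\beta_j$ be the squared moduli of the coordinates of $e_1$ in an orthonormal eigenbasis. They sum to $1$, and they are positive because $e_1$ is a cyclic vector of $K$. The equation becomes
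\begin{equation}\label{eq spectral}
\sum_{j=1}^n\frac{\beta_j}{q^2+R^2\nu_j^2}=1 .
\end{equation}
Its left side is continuous in $(t,R,q)$, strictly decreasing in $q$, nonincreasing in $R$, and at most $q^{-2}$. As $q\downarrow0$ it tends to $N^2/R^2$. Indeed, $K$ is singular for odd $n$, while $K^{-1}e_1=\sum\rho_je_{2j}$ for even $n$. The claims about the root follow, as do continuity, monotonicity and $q\leqslant1$.

If $q>0$, then \eqref{eq cf} gives $1\leqslant q^2+R^2\kappa_1^2$. If $q=0$, then $R\geqslant N\geqslant1/\kappa_1$. This proves \eqref{eq lower}. Finally, let $q=q(t,R)>0$ and write $e_1=(Kx+e_1)-Kx$. Since $\|(qI-RK)^{-1}\|\leqslant1/q$ and $\|(qI-RK)^{-1}RK\|\leqslant1$, we get $1\leqslant\|Kx+e_1\|/q+\|x\|/R$. This proves \eqref{eq upper}.
\end{proof}

\begin{lem}\label{lem xi}
Let $R>0$ solve $\dot R=\pm v\,q(t,R)$, and suppose that $R<N$ for large $t$. For large $t$ there is a unit vector $\xi(t)$, with $\dot\xi$ integrable, such that $c=r-RF\xi$ satisfies $\|\dot c\|=R\|\dot\xi\|$. The germ of $R$ lies in a Hardy field.
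\end{lem}

\begin{proof}
Let
\[
\Phi(t,\lambda)=\|(\lambda I-K)^{-1}e_1\|^2=\sum_j\frac{\beta_j}{\lambda^2+\nu_j^2}.
\]
This is an even rational function of $\lambda$ with coefficients in $H$. For $\lambda>0$, its denominator $\det(\lambda I-K)^2$ does not vanish, and $\Phi_\lambda<0$.

Put $\lambda(t)=q(t,R(t))/R(t)$. For large $t$ we have $\lambda>0$, $\Phi(t,\lambda)=R^2$ and $\dot R=\pm v\lambda R$. By the implicit function theorem $\lambda$ is $C^1$, and
\[
\dot\lambda=\frac{\pm2v\lambda\,\Phi(t,\lambda)-\Phi_t(t,\lambda)}{\Phi_\lambda(t,\lambda)} .
\]
By Proposition \ref{prop hardy}, $H(\lambda)$ lies in a real closed Hardy field. This field contains $R=\sqrt{\Phi(t,\lambda)}$ and the coordinates of the unit vector
\[
\xi=R^{-1}(\pm\lambda I-K)^{-1}e_1 .
\]
Hence $\dot\xi$ is integrable. For $x=R\xi$ we have $v(Kx+e_1)=\pm v\lambda x=\dot R\xi$. Now \eqref{eq centre} gives $\dot c=-RF\dot\xi$.
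\end{proof}

\subsection{Proof of Theorem \ref{thm 3} (1)}

Suppose that $R$ is bounded. If $N$ is bounded, then $n$ is even, and $r$ is bounded by Theorem \ref{thm 2} with $k=m$. Otherwise $N$ is infinite or tends to $+\infty$. Then Lemma \ref{lem xi} applies, $c$ converges, and $r$ is again bounded.

Suppose that $R\to+\infty$. We claim that $R<N$ for large $t$, which is clear for odd $n$. Let $n$ be even. Since $\dot R=0$ wherever $R\geqslant N$, we have $R<N$ at arbitrarily large times. So $N$ is unbounded, and $\dot N>0$ for large $t$ because $N^2\in H$. The inequality $R<N$ then persists, since at a first time of equality $R-N$ would have derivative $-\dot N<0$.

Thus Lemma \ref{lem xi} applies. As $R$ is nondecreasing, for all large $T$ and all $t>T$ we have
\[
\|c(t)\|\leqslant\|c(T)\|+R(t)\int_T^\infty\|\dot\xi\| .
\]
Therefore $c=o(R)$, that is, $r=RF\xi+o(R)$. In particular $\|r\|\sim R$. \qed

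\subsection{Proof of Theorem \ref{thm 3} (2)}

Let $R$ be a positive solution tending to $0$. Suppose that $R\geqslant N$ at arbitrarily large times. Then $N\to0$, and $\dot N<0$ for large $t$. At such times $R-N$ has derivative $-\dot N>0$ wherever $R\geqslant N$. So $R\geqslant N$ persists and $R$ is eventually constant, which is impossible.

Hence Lemma \ref{lem xi} applies. As $R$ is nonincreasing, $c$ has a limit $p$, and $\|c(t)-p\|\leqslant R(t)\int_t^\infty\|\dot\xi\|=o(R(t))$. Thus $r-p=RF\xi+o(R)$. So $r\to p$ and $\|r-p\|\sim R$.

For two such solutions $R$ and $\tilde R$, the function $(R-\tilde R)^2$ is nondecreasing, because $q$ is nonincreasing in $R$. It tends to $0$, so $R=\tilde R$.

Conversely, suppose that $r$ converges. Theorem \ref{thm 2} gives $x=-\sum_{j\leqslant k}\rho_je_{2j}$ with $x\to0$ and $\int v\|Kx+e_1\|\,dt<\infty$. For each integer $i\geqslant1$, Peano's theorem gives a solution $R_i$ of $\dot R=-vq(t,R)$ on $[0,i]$ with $R_i(i)=1/i$.

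Given $t\leqslant i$, let $t'$ be the first time in $[t,i]$ at which $R_i\leqslant2\|x\|$, or $t'=i$ if there is none. Applying \eqref{eq upper} on $[t,t')$ gives
\begin{equation}\label{eq barrier}
R_i(t)\leqslant\frac1i+2\sup_{[t,+\infty)}\|x\|+2\int_t^\infty v\|Kx+e_1\| .
\end{equation}
For a lower bound, let $i\geqslant t+1$ and $b=\max_{[t,t+1]}\kappa_1$. If $R_i(t)\leqslant1/(2b)$, then $q\geqslant1/2$ along $R_i$ on $[t,t+1]$, by \eqref{eq lower}. Hence
\[
R_i(t)\geqslant\min\Bigl\{\frac1{2b},\ \frac12\int_t^{t+1}v\Bigr\}.
\]
Since $|\dot R_i|\leqslant v$, a subsequence converges locally uniformly to a positive solution. By \eqref{eq barrier} this solution tends to $0$. \qed

\subsection{Proof of Theorem \ref{thm 3} (3)}

This last step is asymptotic integration in the manner of Levinson \cite{Levinson}. For the general theory of oscillating solutions over Hardy fields, see \cite{ADH}.

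We may assume that $H$ is real closed. The normal form of a skew-symmetric matrix is available over every real closed field. So for large $t$ we have $K=U\Omega U^\T$, where $U$ is orthogonal with entries in $H$. The matrix $\Omega$ is block diagonal, with blocks $\left(\begin{smallmatrix}0&\omega_j\\-\omega_j&0\end{smallmatrix}\right)$ and a final $0$ if $n$ is odd. As $U$ is bounded, $\dot U$ is integrable.

Put $\Theta=\int_0^tv\Omega\,dt$ and $G=FU\e^{\Theta}$. Then $\dot G=F\dot U\e^\Theta$, so $G$ tends to an orthogonal matrix $Q$. Also $U^\T\xi$ tends to a unit vector $\gamma$. Therefore $F\xi=Q\e^{-\Theta}\gamma+o(1)$. On the $j$th block, $\e^{-\Theta}$ is rotation by $\theta_j$. Substituting into $r-p=RF\xi+o(R)$ gives the formula. \qed

\section{Linear Systems}\label{sec lin}

\subsection{Time-Invariant Systems}

Let $r(t)=\e^{tA}r_0$ be nonconstant, and let $d$ be the dimension of $W=\operatorname{span}\{Ar_0,A^2r_0,\dots\}$. The curve lies in $r_0+W$, and $\dot r,\dots,r^{(d)}$ are independent for all $t$. We regard it as a Frenet curve in $\R^d$ with positive curvatures. These may oscillate, but the tests remain valid.

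\begin{prop}\label{prop lti}
For every real matrix $A$ and every nonconstant trajectory, conclusions $(1)$ and $(2)$ of Theorem \ref{thm 2} hold with $d$ in place of $n$. No monotonicity assumption is needed.
\end{prop}

\begin{proof}
If $d=1$, the motion is monotone along a line, and both tests ask for finite length. Let $d\geqslant2$. By the observation after Proposition \ref{prop gluck}, a linear change of coordinates affects neither the tests nor the properties tested. So we may take $A$ in real Jordan canonical form.

Then $A=A_0+A_1$, where $A_0$ has real spectrum, $A_1$ is skew-symmetric, and the two commute. We have $r^{(i)}(t)=\e^{tA_1}\e^{tA_0}A^ir_0$, with $\e^{tA_1}$ orthogonal. Hence each $V_i^2$ is a polynomial in $t$ and real exponentials $\e^{\alpha t}$. By Proposition \ref{prop gluck} the curvatures are logarithmico-exponential functions, and Theorem \ref{thm 2} applies.
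\end{proof}

The initial values of bounded solutions form a subspace, and so do those of convergent solutions. Thus, for $A\neq0$, the zero solution is stable if and only if test (1) is passed on a set of initial values of positive measure. It is asymptotically stable if and only if $A$ is invertible and test (2) is passed on such a set. These tests use more data than the torsion test of \cite{W3}. In return they are necessary as well as sufficient, and the first one allows singular $A$.

\subsection{Proof of Theorem \ref{thm 4}}

Under (a), along any solution we have
\[
\frac{d}{dt}(r^\T Pr)\leqslant\bigl(\|\dot P\|+|u|\,\|A^\T P+PA\|\bigr)\,r^\T Pr .
\]
Gronwall's inequality gives (b), and Baire's theorem gives (b)$\Rightarrow$(c).

Assume (c). Let $X_h$ be the fundamental matrix with $X_h(0)=I$. Since $\det X_h=1$, its inverse is bounded whenever it is. Hence for some $D$ the closed set
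\[
\{h\in\mathcal C:\ \|X_h(t)X_h(t')^{-1}\|\leqslant D\text{ for all }t,t'\geqslant0\}
\]
has an interior point $h_0$. Replacing $A$ by $\e^{h_0}A$ does not affect (a), so assume $h_0=0$. The approximation used in Lemma \ref{lem baire} gives $T$ and $\varepsilon$ with the following property. For every switching function $u$, the solution of $\dot Y_u=uAY_u$, $Y_u(T)=I$, satisfies $\|Y_u(t)^{\pm1}\|\leqslant D$ for $t\geqslant T$.

Let $S_t$ be the closed convex hull of the images of the unit ball under all $Y_u(t)$. It lies between the balls of radii $1/D$ and $D$ about $0$. Put
\[
w(t)=\operatorname{vol}S_t,\qquad M(t)=\int_{S_t}zz^\T\,dz .
\]
Then $w$, $M$ and $M^{-1}$ are bounded. The set $S_t$ is locally Lipschitz in $t$ for the Hausdorff distance. For convex sets in a fixed ball, the volume of the symmetric difference is at most a constant times that distance. So $w$ and $M$ are locally Lipschitz.

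The flow maps $g_\pm$ from $t$ to $t'>t$ with $u\equiv1\pm\varepsilon$ have determinant $1$, and $g_\pm S_t\subseteq S_{t'}$. Integrating $zz^\T$ over $S_{t'}\setminus g_\pm S_t$ gives
\[
\|M(t')-g_\pm M(t)g_\pm^\T\|\leqslant D^2\bigl(w(t')-w(t)\bigr).
\]
Hence $\|\dot M-(1\pm\varepsilon)(AM+MA^\T)\|\leqslant D^2\dot w$ almost everywhere. As in \eqref{eq separate}, both $\dot M$ and $AM+MA^\T$ are integrable. Since
\[
A^\T M^{-1}+M^{-1}A=M^{-1}(AM+MA^\T)M^{-1},
\]
a large multiple of $M^{-1}$, extended by a constant on $[0,T]$, satisfies (a). \qed

\section{Examples}\label{sec ex}

The first example illustrates Theorems \ref{thm 2} and \ref{thm 3}, and the second illustrates Theorem \ref{thm 4}.

\subsection{Example 1}

Let $v=1$, $s=1+t$ and $\kappa_i=s^{\alpha_i}$. By Theorem \ref{thm 2}, the curve in $\R^3$ is bounded if and only if
\[
\alpha_1\geqslant0\quad\text{and}\quad\alpha_2<\alpha_1-1 .
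\]
It converges if and only if, in addition, $\alpha_1>0$. The curve in $\R^4$ is bounded if and only if
\[
\alpha_1\geqslant0\quad\text{and}\quad\bigl(\alpha_2<\alpha_1-1\ \text{ or }\ \alpha_2\leqslant\alpha_1+\alpha_3\bigr).
\]

Now let all $\kappa_i=s$, with $n$ arbitrary. For $n=2$ this is the Cornu spiral. We have $\rho_j=1/s$, and every nonzero $\sigma_j$ equals $1$. So the curve converges for even $n$ and is unbounded for odd $n$.

For even $n$, Lemma \ref{lem xi} gives $q=-\dot R\to0$, and \eqref{eq spectral} gives $Rs\to\sqrt m$. For odd $n$ we have $Rs\to+\infty$, so only the zero eigenvalue contributes to \eqref{eq spectral} in the limit. Its eigenvector is $(1,0,1,\dots,0,1)^\T$, whence $q^2\to1/(m+1)$. Therefore
\[
\|r-p\|\sim\frac{\sqrt{n/2}}{s}\quad(n\text{ even}),\qquad
\|r\|\sim s\sqrt{\frac{2}{n+1}}\quad(n\text{ odd}).
\]
In both cases every curvature tends to $+\infty$.

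\subsection{Example 2}

Consider an oscillator $\ddot z+k(t)z=0$ with continuous stiffness $k$, so that
\[
A=\begin{pmatrix}0&1\\-k&0\end{pmatrix}.
\]
It is classical that all solutions are bounded if $k=k_1+k_2$, where $k_1$ has a positive limit and $\dot k_1$ and $k_2$ are integrable \cite{Bellman}.

This is exactly condition (a) of Theorem \ref{thm 4}. Given the decomposition, we may assume $k_1>0$ and take for $P$ a multiple of $\operatorname{diag}(k_1,1)$. Given $P=(p_{ij})$, the off-diagonal entry of $A^\T P+PA$ is $p_{11}-kp_{22}$, and we take $k_1=p_{11}/p_{22}$. Hence, whenever the classical condition fails, the system $\dot r=\e^hAr$ is unstable for a residual set of $h\in\mathcal C$.

\section{Conclusion and Future Work}\label{sec con}

For arbitrary smooth curvature functions, the existence of a system of radii is sufficient for boundedness, and it is necessary for a generic speed. For positive curvatures satisfying the monotonicity assumptions of Theorem \ref{thm 2}, the alternating products \eqref{eq rho} decide boundedness and convergence of the given curve. When the speed and these curvatures lie in a Hardy field, the continued fraction \eqref{eq cf} gives the exact rate. None of these three results uses a differential equation for the trajectory.

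We have not found an explicit form of \eqref{eq radii}, like Corollary \ref{cor space}, for oscillating curvatures in dimensions above three. It also remains to find the analogue of Theorem \ref{thm 4} for systems that do not preserve volume.

\end{document}
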